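# On the Exact Efficiency of ERM in Feature Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study empirical risk minimization (ERM) with square loss over a union of linear classes, one for each feature map in a given collection. El Hanchi, Maddison and Erdogdu compared the asymptotic quantiles of its excess risk, up to a factor of two, with those of an oracle that is told the best feature map. We remove this factor under their hypotheses. Limits of near-optimal feature maps must be counted as optimal, and we show that their upper bound fails without this correction. We also identify the limit law of the excess risk, in a framework that admits smoothly parametrized features and, under further conditions, a continuum of optimal predictors. Under a local entropy bound, we then give a criterion for ERM to match the oracle which is sufficient and, outside one boundary case, necessary. Finally, for finite collections in the well-specified model, we prove a non-asymptotic bound with leading constant one and apply it to best subset selection.

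## 1 Introduction

A model that learns its own features solves two problems with one sample: it chooses a representation, and it fits a linear predictor on top of it. The asymptotic cost of the second problem is known exactly. What does the first add, and when does it add nothing?

El Hanchi, Maddison and Erdogdu [EME24] studied this question for ERM with square loss. Their main theorem places the asymptotic quantiles of the excess risk between two quantities that depend only on the optimal feature maps. These differ by a factor of two even when there is only one such map. The theorem requires the empirical suboptimality of every suboptimal map to be accurate in relative terms, which we call the *ratio condition*. We improve it in three ways.

- Under the same hypotheses, we obtain the upper bound with the optimal constant, after a necessary correction. When the optimal predictor is unique, this bound is the exact limit law (Corollary 1).
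- We weaken the ratio condition so that it admits smooth families, and compute the extra term that then appears. We also find the limit law when there are several optimal predictors (Theorem 1).
- When the optimal map is identifiable, we drop the ratio condition. The excess risk splits into those of two oracles (Theorem 2), and we determine, up to one boundary case, when the second is negligible (Theorem 3).

**Formal setup.** Let $(X,Y)$ have law $P$, with $\mathrm E Y^2<\infty$. Let $\phi_t:\mathcal X\to\mathbb R^d$, $t\in\mathcal T$, be square-integrable feature maps with $\Sigma(t)=P\phi_t\phi_t^T$ invertible. We write $P_n$ for the empirical measure of $n$ i.i.d. samples, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the $L_2(P)$ norm. Define
$$R(t,w)=\tfrac12P(\langle w,\phi_t\rangle-Y)^2,\qquad R_*=\inf_{t,w}R(t,w),\qquad \mathcal E(t,w)=R(t,w)-R_*,$$
and define $R_n$ with $P_n$ in place of $P$. An *ERM* is any sequence of estimators with
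$$R_n(\hat t_n,\hat w_n)\le\inf R_n+o_P(1/n).$$
This includes exact minimizers. We abbreviate $\mathcal E_n=\mathcal E(\hat t_n,\hat w_n)$.

We assume that suprema over $\mathcal T$ are measurable and that approximate minimizers can be chosen measurably. We also assume that, off a single null set, optimal losses that agree almost surely coincide. All of this holds for countable $\mathcal T$, the setting of [EME24].

**Related work.** The closest result is [EME24, Theorem 3], and we know of no later sharpening of it. Localized complexities [Kol06] give rates for general classes, and [ZEI26] gives finite-sample rates for non-isolated minimizers under quadratic growth. Neither identifies constants or limit laws.

Limits given by the squared supremum of a Gaussian process go back to Chernoff [Che54]; see [Gey94] for constrained M-estimation. They were extended to non-identifiable models with a single optimal density or regression function in [LS03, Wat09, Ryn16]. Our normalization of loss differences comes from that literature. That a Gaussian process decides between distinct optimal solutions is known for optimal values in stochastic programming [Sha91] and for the Bayesian free energy [NW20]. Theorem 1 combines both effects with the regime of [EME24], where normalized loss differences need not have a second moment. The splitting in Theorem 2 is familiar from threshold regression [Cha93].

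**Challenges.** The argument of [EME24] compares ERM with a population minimizer. This ignores the training error that the competitor could save by fitting its own weights. We instead construct a competitor that has almost the same gradient as the selected map, with a suboptimality of our choosing. A second difficulty is that, without the ratio condition, the empirical suboptimality at scale $1/n$ may be neither deterministic nor Gaussian. We handle it through infinitely divisible limits.

**Organization.** Section 2 recalls the result of [EME24] and gives the counterexample. Section 3 contains the main results, Section 4 treats finite index sets, and Section 5 discusses limitations. Proofs are in the appendices.

## 2 Background

Let $w_*(t)$ and $\hat w_n(t)$ minimize $R(t,\cdot)$ and $R_n(t,\cdot)$. The *suboptimality* of a feature map is $\gamma(t)=R(t,w_*(t))-R_*$. We assume that $\mathcal T_*=\{\gamma=0\}$ is nonempty and fix $t_*\in\mathcal T_*$. Define
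$$\psi_t=\Sigma(t)^{-1/2}\phi_t,\qquad f_t=\langle w_*(t),\phi_t\rangle,\qquad \ell_t=\tfrac12(f_t-Y)^2,$$
$$g_t=(f_t-Y)\psi_t,\qquad h_t=\ell_t-\ell_{t_*}.$$
Then $Pg_t=0$ and $Ph_t=\gamma(t)$. Let $\mathbb G_n=\sqrt n(P_n-P)$, and let $\mathbb G$ be its Gaussian limit. Put $Z_n(t)=\mathbb G_ng_t$ and $Z(t)=\mathbb Gg_t$.

The *oracle* outputs $(t_*,\hat w_n(t_*))$. If $g_{t_*}\in L_2$, then $n$ times its excess risk converges in distribution to $\frac12|Z(t_*)|^2$.

In our notation, the hypotheses of [EME24, Theorem 3] are Assumption 1 and the ratio condition (1) below.

**Assumption 1.** We have $\sup_t\|P_n\psi_t\psi_t^T-I\|_{\rm op}\to0$ in probability, and the class $\{\langle v,g_t\rangle:t\in\mathcal T,\ |v|=1\}$ is Donsker.

The ratio condition is
$$\sup_{t\notin\mathcal T_*}\Big|\frac{P_nh_t}{\gamma(t)}-1\Big|\to0\quad\text{in probability}.\tag{1}$$

Let $Q_U$ denote the quantile function of $U$, and let $Z^-$ and $Z^+$ be the infimum and supremum of $|Z(s)|^2$ over $s\in\mathcal T_*$. The stated conclusion is that, for all $\delta\in(0,1)$,
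$$\tfrac12Q_{Z^-}(1-\delta)\le\liminf_n nQ_{\mathcal E_n}(1-\delta)\le\limsup_n nQ_{\mathcal E_n}(1-\delta)\le Q_{Z^+}(1-\delta).\tag{2}$$

The proof lets $\varepsilon\downarrow0$ in a supremum over $\{\gamma\le\varepsilon\}$ and identifies the limit with the supremum over $\mathcal T_*$. This step is valid if
$$\inf_{s\in\mathcal T_*}\min_{O}\|g_t-Og_s\|\to0\quad\text{as }\gamma(t)\to0,\tag{3}$$
where $O$ ranges over orthogonal matrices. Without (3), the upper bound can fail for every constant.

**Example 1.** Let $X_1,X_2$ be Rademacher and $X_3,X_4$ standard Gaussian, all independent, and let $Y=X_1$. Take $\mathcal T=\{0,1,2,\dots\}$ and $\phi_0=2^{-1/2}(X_1+X_2)\,(1,X_3)$. For $k\ge1$, let $\vartheta_k=\pi/4+4^{-k}$, $\eta_k=(-2)^{-k}$, and
$$\phi_k=(X_1\cos\vartheta_k+X_2\sin\vartheta_k,\ X_3\cos\eta_k+X_4\sin\eta_k).$$
Assumption 1 and (1) hold, exact minimizers exist almost surely for $n\ge3$, and $\mathcal T_*=\{0\}$. Since $g_0=0$, (2) would give $n\mathcal E_n\to0$ in probability. In fact $n\mathcal E_n\to\chi_1^2/4$ in distribution. Details are in Appendix H.

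## 3 Main Results

Section 3.1 gives the limit law of the excess risk. Section 3.2 asks when this law is that of the oracle.

### 3.1 The limit law

We relax (1) in two respects. Each feature map may be compared with its own optimal map, and the loss difference may fluctuate at order $\sqrt{\gamma(t)}$ instead of $\gamma(t)$.

Suppose each $t$ is assigned an index $\bar t\in\mathcal T_*$ and a decomposition
$$\ell_t-\ell_{\bar t}=\gamma(t)\,b_t-\sqrt{2\gamma(t)}\,a_t,\qquad Pb_t=1,\quad Pa_t=0.$$
On $\mathcal T_*$ we require $\bar t=t$, $a_t=0$ and $b_t=1$. Write $t\sim s$ if $\ell_{\bar t}=\ell_{\bar s}$, and let
$$\rho(t,s)=\|a_t-a_s\|+\min_O\|g_t-Og_s\|.$$

**Assumption 2.**

1. The class $\{a_t\}$ is Donsker, and $\sup_t|P_nb_t-1|\to0$ in probability.
2. Whenever $\gamma(t_n)\to0$ and $0<\lambda_n\to0$, there are $s_n\sim t_n$ with
$$\rho(s_n,t_n)\to0,\qquad\gamma(s_n)\le\lambda_n,\qquad\big(1-\gamma(s_n)/\lambda_n\big)\|a_{t_n}\|\to0.$$

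The second item plays the role of Chernoff regularity. A direction of approach to $\mathcal T_*$ along which $a_t$ does not vanish must be available at every small level of suboptimality.

Write $x_\pm=\max(\pm x,0)$ and define
$$W(t)=\mathbb Ga_t,\qquad S(t)=|Z(t)|^2+W(t)_+^2,\qquad S^+=\lim_{\varepsilon\downarrow0}\ \sup_{\gamma(t)\le\varepsilon}S(t).$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, and consider any ERM.*

*(a) We have $2n\gamma(\hat t_n)=(\mathbb G_na_{\hat t_n})_+^2+o_P(1)$. For all $\delta\in(0,1)$,*
$$\tfrac12Q_{Z^-}(1-\delta)\le\liminf_n nQ_{\mathcal E_n}(1-\delta)\le\limsup_n nQ_{\mathcal E_n}(1-\delta)\le\tfrac12Q_{S^+}(1-\delta).$$

*(b) Suppose also that $\{h_s:s\in\mathcal T_*\}$ is Donsker and that the following continuity condition holds.*

> *(C) Whenever $\gamma(t_n)\to0$, $t_n'\in\mathcal T_*$ and $\|\ell_{\bar t_n}-\ell_{t_n'}\|\to0$, there are $s_n\sim t_n'$ with $\gamma(s_n)\to0$ and $\rho(s_n,t_n)\to0$.*

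*Then, with $H(t)=\mathbb Gh_{\bar t}$,*
$$n\mathcal E_n\xrightarrow{d}\tfrac12S_*,\qquad S_*=\lim_{\varepsilon\downarrow0}\ \sup\big\{S(t):\gamma(t)\le\varepsilon,\ H(t)\le\inf H+\varepsilon\big\}.$$

The limit describes a selection in two stages. ERM first picks the optimal predictor with the smallest training loss, a comparison made at order $n^{-1/2}$. Among the near-optimal maps attached to that predictor, it then picks the one with the *largest* value of $S$.

Condition (C) holds whenever there are finitely many optimal predictors, since one can eventually take $s_n=t_n$. If the optimal predictor is unique, then $H=0$, both extra hypotheses of (b) hold, and $S_*=S^+$. This is so however many feature maps represent that predictor.

**Corollary 1.** *Assumption 1 and (1) imply Assumption 2 with $a_t=0$. Hence, under the hypotheses of [EME24, Theorem 3], every ERM satisfies $n\gamma(\hat t_n)\to0$ in probability, and Theorem 1(a) holds with*
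$$S^+=\lim_{\varepsilon\downarrow0}\ \sup_{\gamma(t)\le\varepsilon}|Z(t)|^2.$$
*Under (3), $S^+=Z^+$. If the optimal predictor is unique, then $n\mathcal E_n\xrightarrow{d}\frac12S^+$.*

Thus the constant in the upper bound is $1/2$ for every index set, and it cannot be lowered. This was previously known for finite $\mathcal T$ [EME24, Corollary 1]. The next example shows the extra term $W_+^2$ at work.

**Example 2 (Smooth families).** Let $\mathcal T$ be a compact Riemannian manifold without boundary, let $X$ be a bounded random vector, and let $\phi_t(x)$ be smooth in $(t,x)$. Suppose that:

- $\mathcal T_*$ is a submanifold of positive codimension;
- the Hessian $A(s)$ of $\gamma$ in the normal directions is positive definite for $s\in\mathcal T_*$;
- distinct points of $\mathcal T_*$ have distinct losses.

Then Theorem 1(b) applies (Appendix H) and gives
$$n\mathcal E_n\xrightarrow{d}\tfrac12|Z(\tau)|^2+\tfrac12\zeta^TA(\tau)^{-1}\zeta.$$
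Here $\tau$ minimizes $H$ over $\mathcal T_*$, and $\zeta$ is the normal gradient of $t\mapsto\mathbb Gh_t$ at $\tau$. The ratio condition fails as soon as some normal derivative of $\ell_t$ at $t_*$ is not almost surely zero, because the numerator in (1) is then of first order and the denominator of second order.

### 3.2 When ERM matches the oracle

We now assume neither (1) nor Assumption 2. Call $t_*$ *identifiable* if $\mathcal T_*=\{t_*\}$ and (3) holds.

**Theorem 2.** *Let Assumption 1 hold and let $t_*$ be identifiable. Every ERM satisfies*
$$\mathcal E_n=\mathcal E(t_*,\hat w_n(t_*))+\mathcal E(\hat t_n,w_*(\hat t_n))+o_P(1/n).$$
*The sequences $\hat t_n$ that occur are exactly those that minimize $t\mapsto R_n(t,w_*(t))$ up to $o_P(1/n)$.*

The excess risk is therefore the sum of those of two oracles. One knows the feature map and learns the weights. The other knows all the optimal weights and learns the feature map.

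Call ERM *efficient* if every ERM satisfies $n\mathcal E_n\xrightarrow{d}\frac12|Z(t_*)|^2$. To express efficiency through the distribution of the losses, we use a local entropy bound in the style of [KP90]. Let $\mathcal H_r=\{h_t:\gamma(t)\le r\}$ and $F_r=\sup_{h\in\mathcal H_r}|h|$.

**Assumption 3.** There are $r_0,K>0$ and a nonincreasing function $N\ge1$ with $J(y)=\int_0^y\sqrt{1+\log N(x)}\,dx<\infty$ such that the following holds for all $r\le r_0$. We have $PF_r^2\le Kr$, and for every $x>0$ the class $\mathcal H_r$ is covered by $N(x)$ brackets of $L_2$-width $x\sqrt r$.

For $0<\gamma(t)\le r_0$, define a measure on $\mathbb R$, of mass at most $K$, by
$$\mu_t(B)=\frac{P\big[h_t^2\,\mathbf 1\{h_t\in B\}\big]}{\gamma(t)}.$$
Let $\mathcal M$ be the set of vague limits of $\mu_{t_k}$ along sequences with $0<\gamma(t_k)\to0$. Put $I(\mu)=\int_{(0,\infty)}x^{-1}\mu(dx)$.

**Theorem 3.** *Let Assumptions 1 and 3 hold and let $t_*$ be identifiable. ERM is efficient if the following three conditions hold.*

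- *(E1) For every $\eta>0$, $P(\inf_{h\in\mathcal H_r}h<-\eta)=o(r)$ as $r\downarrow0$.*
- *(E2) For every $\mu\in\mathcal M$, $\mu(\{0\})=0$.*
- *(E3) For every $\mu\in\mathcal M$, $I(\mu)<1$.*

*Conversely, if ERM is efficient, then (E1) and (E2) hold. Moreover each $\mu\in\mathcal M$ either has $I(\mu)<1$, or has $I(\mu)=1$ and $\int_{(0,\infty)}x^{-2}\mu(dx)=\infty$.*

Each condition rules out one way in which a map of suboptimality about $1/n$ can look optimal. (E1) prevents a single observation from favoring it. (E2) prevents Gaussian fluctuations from favoring it. (E3) prevents all of its suboptimality from being carried by rare observations that the sample may miss.

**Example 3 (Lipschitz families).** Let $\mathcal T\subset\mathbb R^p$. Suppose that $|h_t-h_s|\le m|t-s|$ with $m\in L_2$, and that $\gamma(t)\ge c|t-t_*|^2$ for some $c>0$. Covering a ball of radius $\sqrt{r/c}$ gives Assumption 3. Since $F_r\le m\sqrt{r/c}$, we have $P[F_r^2\mathbf 1\{F_r>\eta\}]=o(r)$. Hence (E1) holds, and the mass of $\mu_t$ outside any neighborhood of zero vanishes. Under Assumption 1 and identifiability, Theorem 3 becomes
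$$\text{ERM is efficient}\iff Ph_t^2=o(\gamma(t))\ \text{ as }\gamma(t)\downarrow0.$$

For instance, let $X\sim\mathcal N(0,I_3)$, $Y=X_1$, $\mathcal T=[0,\frac12]$ and $\alpha\in[1,2]$. With $\vartheta=\pi/4+t^\alpha$, take
$$\phi_t=X_1\cos\vartheta+(X_2\cos t+X_3\sin t)\sin\vartheta.$$
Then $\gamma(t)=\frac14\sin(2t^\alpha)$ and $\|h_t\|\asymp t$ near zero. ERM is efficient exactly when $\alpha<2$, whereas (1) holds only for $\alpha=1$.

That example is misspecified. In a noisy well-specified problem, efficiency requires a *gap*, meaning $\inf_{t\notin\mathcal T_*}\gamma(t)>0$.

**Corollary 2.** *Let $Y=f_{t_*}(X)+\xi$, with $\mathrm E[\xi\mid X]=0$, $\mathrm E[\xi^2\mid X]\ge\sigma^2>0$ and $\mathrm E[\xi^4\mid X]\le\kappa<\infty$. Then (1) implies a gap. Under the hypotheses of Theorem 3, ERM is efficient if and only if there is a gap.*

In such problems, the ratio condition excludes every connected family on which $\gamma$ is continuous and not identically zero.

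## 4 Case study: Finite index sets

Let $\mathcal T$ be finite, with $g_t\in L_2$ for all $t$ and $h_s\in L_2$ for $s\in\mathcal T_*$. The law of large numbers and the central limit theorem give the hypotheses of Corollary 1 and Theorem 1(b). The bounds of [EME24, Corollary 1] then become a limit law:
$$n\mathcal E_n\xrightarrow{d}\tfrac12\max\big\{|Z(s)|^2:s\in\operatorname*{argmin}_{\mathcal T_*}H\big\}.$$
If there are exactly two optimal maps and their losses differ, the symmetry $\mathbb G\mapsto-\mathbb G$ shows that this law is the equal mixture of the two oracle laws.

In the well-specified model, the sharp constant is already visible at finite sample sizes, with no restriction on $n$ in terms of the gap. Let $Y=f_{t_*}(X)+\xi$. Assume that, given $X$, the noise has mean zero, variance $\sigma^2>0$, and $\mathrm E[\exp(\xi^2/(B\sigma)^2)\mid X]\le2$. Let $V_t$ be the span of $f_{t_*}$ and the coordinates of $\phi_t$. Assume that $Pf^4\le L(Pf^2)^2$ for all $t$ and all $f\in V_t$.

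**Theorem 4.** *There are absolute constants $c,C>0$ such that the following holds. Fix $\delta\in(0,1)$ and $\lambda\in[0,c/B^2]$, and put*
$$\varepsilon=C\sqrt{\frac{L\,(d+\log(8|\mathcal T|/\delta))}{n}},\qquad x=\log\frac8\delta+\log\sum_{t\in\mathcal T}e^{-\lambda n\gamma(t)/\sigma^2}.$$
*If $\varepsilon\le1/2$, then with probability at least $1-\delta$ every exact minimizer of $R_n$ satisfies*
$$\mathcal E_n\le\frac{\sigma^2}{2n(1-\varepsilon)}\Big[d+CB^4\big(\lambda d+\sqrt{dx}+x\big)\Big].$$

The leading term $\sigma^2d/(2n)$ is that of the oracle. For $\lambda>0$, the second term of $x$ decreases from $\log|\mathcal T|$ to $\log|\mathcal T_*|$ as $n$ grows. Complexities of this form appear in aggregation [MVZ23], and the weighted union bound in the proof is standard in model selection [BM01].

**Example 4 (Best subset selection).** Let $\mathcal T$ consist of the subsets of size $s$ of $p$ features, so that $d=s$. The guarantee of [EME24] requires $n\gtrsim s^2\log(p/s)$ even for Gaussian features, and its authors ask for the right order. Theorem 4 needs only $n\gtrsim Ls\log(ep/s)$ at fixed confidence. This reduction comes from Oliveira's inequality [Oli16] and a union bound.

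Suppose further that $\gamma(t)\ge\gamma_1|t\setminus t_*|$ with $\gamma_1>0$. At most $(sp)^j/(j!)^2$ subsets have $|t\setminus t_*|=j$, and $\sum_jy^{2j}/(j!)^2\le e^{2y}$ for $y\ge0$. Hence
$$x\le\log(8/\delta)+2\sqrt{sp}\,e^{-\lambda n\gamma_1/(2\sigma^2)}.$$
Fix $B,L,\delta$, let $s\to\infty$, and suppose that $n\gg(s+\sigma^2/\gamma_1)\log(ep/s)$. Taking $\lambda^2=\sigma^2\log(ep/s)/(n\gamma_1)$ gives $\lambda\to0$ and $x=o(s)$. With probability at least $1-\delta$,
$$\mathcal E_n\le(1+o(1))\,\frac{\sigma^2s}{2n}.$$
A similar transition is known for minimax estimation in the Gaussian sequence model [Nda19]. Here it holds for ERM with only fourth moments of the design.

## 5 Conclusion

Under the ratio condition, the suboptimality of the selected feature map is $o_P(1/n)$, and the factor of two disappears. Smooth families pay an additional term of order $1/n$, which Theorem 1 computes. Whether ERM matches the oracle thus depends on how loss differences fluctuate near the optimum, as well as on the size of the collection.

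Three limitations remain. Theorem 3 does not decide the case $I(\mu)=1$ with $\int x^{-2}d\mu=\infty$. With several optimal predictors, we obtain a limit law only under the additional hypotheses of Theorem 1(b). Finally, Theorem 4 assumes a well-specified model with sub-Gaussian noise, so it does not replace the non-asymptotic theorem of [EME24] in its full generality.

## A Main Lemma

We use the following standard facts [VW96]. A centered Donsker class is totally bounded in $L_2$. On such a class, $\mathbb G_n$ is asymptotically equicontinuous, and $\mathbb G$ has bounded, uniformly continuous paths. Finite unions of Donsker classes are Donsker.

A *near-minimizer* of a random function attains its infimum up to $o_P(1)$. Define
$$M_n(t)=nP_nh_t-\tfrac12|Z_n(t)|^2.$$

**Lemma 1.** *Let Assumption 1 hold.*

1. *We have $\sup_t|(P_n-P)h_t|=o_P(1)$. Every near-minimizer $\hat t_n$ of $M_n$, or of $t\mapsto nP_nh_t$, satisfies $\gamma(\hat t_n)=o_P(1)$.*
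2. *A sequence $\hat t_n$ is the first component of an ERM if and only if it is a near-minimizer of $M_n$.*
3. *Every ERM, and also the oracle, satisfies $n\mathcal E_n=n\gamma(\hat t_n)+\frac12|Z_n(\hat t_n)|^2+o_P(1)$.*

*Proof.* By Assumption 1, $\sup_t|Z_n(t)|=O_P(1)$. Write $f_t=\langle v_t,\psi_t\rangle$, where $|v_t|=\|f_t\|\le\|Y\|$. Then
$$\ell_t=\tfrac12Y^2+\langle v_t,g_t\rangle-\tfrac12\langle v_t,\psi_t\rangle^2,$$
so Assumption 1 gives the uniform law in item 1. Comparison with $t_*$ shows that either kind of near-minimizer has $P_nh_{\hat t_n}\le O_P(1/n)$. This proves item 1.

Put $u=\sqrt n\,\Sigma(t)^{1/2}(w-w_*(t))$ and $\Gamma_n(t)=P_n\psi_t\psi_t^T$. Then
$$n\mathcal E(t,w)=n\gamma(t)+\tfrac12|u|^2.$$
With probability tending to one, all $\Gamma_n(t)$ are invertible. Suppressing the argument $t$,
$$n[R_n(t,w)-P_n\ell_{t_*}]=nP_nh_t-\tfrac12Z_n^T\Gamma_n^{-1}Z_n+\tfrac12\big|\Gamma_n^{1/2}(u+\Gamma_n^{-1}Z_n)\big|^2.$$
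The first two terms sum to $M_n(t)+o_P(1)$, uniformly in $t$. Hence an estimator is an ERM exactly when $\hat t_n$ is a near-minimizer of $M_n$ and $\hat u_n=-Z_n(\hat t_n)+o_P(1)$. The oracle also satisfies the latter relation. Items 2 and 3 follow. ∎

## B Proof of Theorem 1

Let $\mathcal D$ be the union of the Donsker classes in the hypotheses. By the almost sure representation theorem [VW96, Theorem 1.10.4], we may realize the samples and estimators on one probability space, preserving their law for each $n$, so that almost surely:

- $\mathbb G_n\to\mathbb G$ uniformly on $\mathcal D$;
- $\sup_t|P_nb_t-1|\to0$;
- the error terms in items 2 and 3 of Lemma 1 tend to zero.

Fix such an outcome. The functions $|Z|$, $W$ and $S$ are bounded and uniformly $\rho$-continuous, and $W(t)\to0$ as $\|a_t\|\to0$.

**Expansion.** Put $r_n(t)=\sqrt{2n\gamma(t)}$. Then $M_n(t)=nP_nh_{\bar t}+D_n(t)$, where
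$$D_n(t)=\tfrac12r_n(t)^2P_nb_t-r_n(t)\,\mathbb G_na_t-\tfrac12|Z_n(t)|^2.$$
Therefore
$$D_n(\hat t_n)\le D_n(s_n)+o(1)\quad\text{whenever }s_n\sim\hat t_n.\tag{4}$$

Let $\tau_n\in\mathcal T_*$ be the optimal index assigned to $\hat t_n$. Since $D_n(\tau_n)\le0$, (4) shows that $r_n(\hat t_n)$ is bounded. In particular, $\gamma(\hat t_n)\to0$. Along any sequence $t=t_n$ with $r_n(t)$ bounded,
$$2D_n(t)=\big(r_n(t)-W(t)_+\big)^2+2r_n(t)W(t)_--S(t)+o(1).\tag{5}$$

**The competitor.** Let $t_n\sim\hat t_n$ with $\gamma(t_n)\to0$. Take the sequence $s_n$ given by Assumption 2 for
$$\lambda_n=\frac{W(t_n)_+^2+1/n}{2n}.$$
We claim that $r_n(s_n)-W(t_n)_+\to0$. Every subsequence has a further subsequence of one of two kinds.

- If $\|a_{t_n}\|\to0$, then $W(t_n)\to0$ and $r_n(s_n)^2\le2n\lambda_n\to0$.
- If $\|a_{t_n}\|$ stays bounded away from zero, then $\gamma(s_n)/\lambda_n\to1$, so $r_n(s_n)^2=W(t_n)_+^2+o(1)$.

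This proves the claim. Since $\rho(s_n,t_n)\to0$, (5) gives $2D_n(s_n)=-S(t_n)+o(1)$. Insert this in (4), and apply (5) at $\hat t_n$, to obtain
$$\big(r_n(\hat t_n)-W(\hat t_n)_+\big)^2+S(t_n)\le S(\hat t_n)+o(1).\tag{6}$$

**Part (a).** Taking $t_n=\hat t_n$ in (6) gives $r_n(\hat t_n)=W(\hat t_n)_++o(1)$, which proves the first assertion. Lemma 1 then gives
$$2n\mathcal E_n=S(\hat t_n)+o(1).\tag{7}$$
Since $\gamma(\hat t_n)\to0$, we get $\limsup2n\mathcal E_n\le S^+$. Taking $t_n=\tau_n$ in (6) gives $\liminf2n\mathcal E_n\ge Z^-$.

These almost sure inequalities pass to quantiles wherever $Q_{S^+}$ and $Q_{Z^-}$ are continuous. Both variables are continuous functionals of a tight centered Gaussian element. Its support is a linear subspace, and so is connected. The supports of their laws are therefore intervals, and their quantile functions are continuous on $(0,1)$.

**Part (b).** Since $Ph_{\bar t}=0$, we have $M_n(t)=\sqrt n\,\mathbb G_nh_{\bar t}+D_n(t)$. The sequence $D_n(\hat t_n)$ is bounded, and $D_n\le0$ on $\mathcal T_*$. Comparison with all of $\mathcal T_*$ gives $H(\hat t_n)\to\inf H$. By (7), $\limsup2n\mathcal E_n\le S_*$.

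For the reverse inequality, choose $t_n$ with $\gamma(t_n)\to0$, $H(t_n)\to\inf H$ and $S(t_n)\to S_*$. A continuous Gaussian process on a compact metric space, whose increments between distinct points have nonzero variance, almost surely has a unique minimizer [KP90, Lemma 2.6]. Apply this to $\mathbb G$ on the $L_2$-closure of $\{h_s:s\in\mathcal T_*\}$. Both $h_{\bar t_n}$ and $h_{\tau_n}$ converge to the minimizer, so $\|\ell_{\bar t_n}-\ell_{\tau_n}\|\to0$.

Condition (C) now gives $s_n\sim\hat t_n$ with $\gamma(s_n)\to0$ and $S(s_n)\to S_*$. Applying (6) to this sequence and using (7) gives $\liminf2n\mathcal E_n\ge S_*$. ∎

## C Proof of Corollary 1

For $t\notin\mathcal T_*$, set $\bar t=t_*$, $a_t=0$ and $b_t=h_t/\gamma(t)$. The first item of Assumption 2 is then (1).

For the second item, take $s_n=t_n$ when $t_n\in\mathcal T_*$. For the remaining $n$, fix $\eta>0$ and use total boundedness to partition $\mathcal T\setminus\mathcal T_*$ into finitely many cells of $\rho$-diameter at most $\eta$. A cell on which $\inf\gamma>0$ contains $t_n$ for only finitely many $n$. Every other cell contains an $s$ with $\gamma(s)\le\lambda_n$. As $\eta$ is arbitrary, the distance from $t_n$ to $\{s\notin\mathcal T_*:\gamma(s)\le\lambda_n\}$ tends to zero along these $n$. All suboptimal indices are equivalent under $\sim$, so this provides $s_n$. For finitely many initial $n$ we may take $s_n=\bar t_n$.

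Under (3), uniform continuity of $|Z|$ gives $S^+=Z^+$. The other claims follow from Theorem 1. ∎

## D Proof of Theorem 2

By identifiability and asymptotic equicontinuity, any random sequence with $\gamma(t_n)=o_P(1)$ satisfies
$$|Z_n(t_n)|^2=|Z_n(t_*)|^2+o_P(1).$$
Together with Lemma 1, this gives the decomposition of $\mathcal E_n$.

Let $\hat t_n$ and $\tilde t_n$ be near-minimizers of $M_n$ and of $t\mapsto nP_nh_t$, respectively. The last display applies to both, so
$$M_n(\hat t_n)-M_n(\tilde t_n)=nP_nh_{\hat t_n}-nP_nh_{\tilde t_n}+o_P(1).$$
The left side is at most $o_P(1)$, and the right side is at least $-o_P(1)$. Hence each sequence is a near-minimizer of both functions. Item 2 of Lemma 1 concludes the proof. ∎

## E Proof of Theorem 3

We use two maximal inequalities [VW96, Theorem 2.14.2 and Lemma 3.4.2]. For a class $\mathcal F$ with envelope $F$, put $J_{\mathcal F}(y)=\int_0^y\sqrt{1+\log N_{[\,]}(x,\mathcal F,L_2)}\,dx$. The first is
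$$\mathrm E\sup_{\mathcal F}|\mathbb G_nf|\lesssim J_{\mathcal F}(\|F\|).$$
The second states that if $\|f\|<y$ and $|f|\le\eta$ for all $f\in\mathcal F$, then
$$\mathrm E\sup_{\mathcal F}|\mathbb G_nf|\lesssim J_{\mathcal F}(y)+\frac{\eta J_{\mathcal F}(y)^2}{y^2\sqrt n}.\tag{8}$$
By the first inequality and Assumption 3, there is a constant $C$ such that, for $r\le r_0$,
$$\mathrm E\sup_{h\in\mathcal H_r}|n(P_n-P)h|\le C\sqrt{nr},\qquad\mathrm E\sup_{h\in\mathcal H_r}|nP_nh|\le nr+C\sqrt{nr}.\tag{9}$$

**Reduction.** We first show that efficiency is equivalent to
$$\lim_{\eta\downarrow0}\limsup_n\Pr\Big(\inf_{\gamma(t)\ge c/n}nP_nh_t\le\eta\Big)=0\quad\text{for every }c>0.\tag{10}$$

Let $U_n=\frac12|Z_n(t_*)|^2$. By Theorem 2, $n\mathcal E_n=U_n+n\gamma(\hat t_n)+o_P(1)$. If this has the same limit law as $U_n$, then
$$\mathrm E\big[e^{-U_n}(1-e^{-n\gamma(\hat t_n)})\big]\to0.$$
Since $U_n$ is tight, efficiency is equivalent to $n\gamma(\hat t_n)=o_P(1)$ for every ERM. Theorem 2 also gives $nP_nh_{\hat t_n}\le o_P(1)$, so (10) implies efficiency.

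Conversely, suppose ERM is efficient. Applying (9) with $r=c/n$ and letting $c\downarrow0$ gives $nP_nh_{\hat t_n}=o_P(1)$. Hence $\inf_tnP_nh_t=o_P(1)$. Suppose (10) fails for some $c$. Then along a subsequence there are $\eta_n\to0$ and events of probability bounded away from zero on which some $t$ has $n\gamma(t)\ge c$ and $nP_nh_t\le\eta_n$. Selecting such a $t$ on these events defines an ERM, by Theorem 2, and contradicts efficiency.

**Necessity of (E1).** Suppose that $P(\inf_{\mathcal H_r}h<-\eta)\ge2pr$ along a sequence $r\downarrow0$, with $p>0$. Choose $\theta\in(0,1)$ with $K\theta/\eta^2\le p$. Let $\Omega_r$ be the set of observations at which $h_t<-\eta$ for some $t$ with $\theta r<\gamma(t)\le r$. Markov's inequality, applied to $F_{\theta r}^2$ and $F_r^2$, gives
$$pr\le P(\Omega_r)\le Kr/\eta^2.$$

Take $n=\lceil c/r\rceil$. Let $E_i$ be the event that:

- observation $i$ lies in $\Omega_r$;
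- no other observation lies in $\Omega_r$;
- $\sup_{h\in\mathcal H_r}|\sum_{j\ne i}h(X_j,Y_j)|\le\eta$.

The last two requirements are independent of the first. By (9), they hold together with probability at least $1/2$ when $c$ is small. The events $E_i$ are disjoint, so their union has probability at least $pc/2$. On this union, some $t$ with $\gamma(t)\ge\theta c/n$ has $P_nh_t<0$. This contradicts (10).

**Necessity of the remaining conditions.** Let $\mu_{t_k}\to\mu$ vaguely, with $0<\gamma(t_k)\to0$. By (E1), $\mu$ gives no mass to $(-\infty,0)$. We have
$$Pe^{iuh_t}=1+\gamma(t)\Big[iu+\int\frac{e^{iux}-1-iux}{x^2}\,\mu_t(dx)\Big].$$
The integrand extends continuously to zero and vanishes at infinity. With $n_k=\lceil1/\gamma(t_k)\rceil$, it follows that $n_kP_{n_k}h_{t_k}$ converges in law to an infinitely divisible variable $U$. This variable has mean one, Gaussian variance $\mu(\{0\})$, and Lévy measure $\nu(dx)=x^{-2}\mu(dx)$ on $(0,\infty)$.

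Condition (10) forces $U>0$ almost surely. A nonnegative infinitely divisible variable has no Gaussian part, satisfies $\int_0^1x\,d\nu<\infty$, and has nonnegative drift [Sat99, Theorem 24.11]. Here the drift is $1-\int x\,d\nu=1-I(\mu)$. Thus $\mu(\{0\})=0$ and $I(\mu)\le1$. If $I(\mu)=1$ and $\nu$ is finite, then $U$ is compound Poisson and has an atom at zero, which is impossible.

**Sufficiency.** Assume (E1)–(E3) and fix $c>0$. Apply (9) and Markov's inequality on dyadic shells of $\gamma$ up to $r_0$, and Lemma 1 beyond $r_0$. For $A>c$ this gives
$$\limsup_n\Pr\big(\exists t:\ \gamma(t)>A/n,\ P_nh_t\le\gamma(t)/2\big)\le C'A^{-1/2}.$$
It therefore suffices to prove (10) with the infimum restricted to $c\le n\gamma(t)\le A$, for each fixed $A$. Put $r=A/n$ and
$$\Xi_n(\eta)=\sup_{h\in\mathcal H_r}\big|n(P_n-P)(h\mathbf 1\{F_r\le\eta\})\big|.$$

We first treat the small values of $F_r$. We have
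$$\lim_{\eta\downarrow0}\ \limsup_{\gamma(t)\downarrow0}\mu_t([-\eta,\eta])=0,$$
since otherwise some vague limit would have an atom at zero. Fix $y>0$. For all small $\eta$ and large $n$, the truncated functions thus have norm less than $y\sqrt r$. Truncation does not increase bracketing numbers, so (8) gives
$$\mathrm E\,\Xi_n(\eta)\lesssim\sqrt A\,J(y)+\eta J(y)^2/y^2.$$
Letting $\eta\downarrow0$ and then $y\downarrow0$ yields
$$\lim_{\eta\downarrow0}\limsup_n\mathrm E\,\Xi_n(\eta)=0.\tag{11}$$

We next treat the large values. For fixed $\eta$, the expected number of observations with $F_r>\eta$ is at most $KA/\eta^2$. By (E1), $\min_i\inf_{\mathcal H_r}h(X_i,Y_i)\ge-o_P(1)$. Hence $nP_n(h\mathbf 1\{F_r>\eta\})\ge-o_P(1)$ uniformly on $\mathcal H_r$. Also, for every $x>0$,
$$nP(h_t\mathbf 1\{F_r>\eta\})\le n\gamma(t)I_x(\mu_t)+\frac{xKA}{\eta^2},\qquad I_x(\mu)=\int_{[x,\infty)}y^{-1}\mu(dy).$$
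Combining these bounds gives, uniformly over $c\le n\gamma(t)\le A$,
$$nP_nh_t\ge n\gamma(t)\big(1-I_x(\mu_t)\big)-\frac{xKA}{\eta^2}-\Xi_n(\eta)-o_P(1).\tag{12}$$

Fix $p>0$. By (11), choose $\eta_j$ for $j\ge1$ with $\limsup_n\mathrm E\,\Xi_n(\eta_j)\le p4^{-j}$. For each $\mu\in\mathcal M$, put $\theta_\mu=c(1-I(\mu))/8>0$. Choose $j$ with $2^{-j}\le\theta_\mu$, and then $x>0$ with $xKA/\eta_j^2\le\theta_\mu$.

On measures of mass at most $K$, the functional $I_x$ is vaguely upper semicontinuous. So $I_x<(1+I(\mu))/2$ on an open neighborhood of $\mu$. Finitely many of these neighborhoods cover the compact set $\mathcal M$. For large $n$, they also cover every $\mu_t$ with $0<\gamma(t)\le A/n$.

With probability at least $1-p-o(1)$, we have $\Xi_n(\eta_j)\le2^{-j}$ for all of the finitely many $j$ in use. On this event, (12) gives
$$\inf_{c\le n\gamma(t)\le A}nP_nh_t\ge2\min_\mu\theta_\mu-o_P(1),$$
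where the minimum is over the finite cover. Since $p$ is arbitrary, (10) follows. ∎

## F Proof of Corollary 2

Condition (1) implies (10). Under Assumption 1 a gap also implies (10), by Lemma 1. In view of the reduction in Appendix E, it remains to show that (10) fails when there is no gap.

Put $e_t=f_t-f_{t_*}$, $v^2=\sum_ie_t(X_i)^2$ and $U=\sum_i\xi_ie_t(X_i)$. Then
$$nP_nh_t=v^2/2-U,\qquad\mathrm Ev^2=2n\gamma(t).$$
Given the inputs, $U$ is centered, its second moment lies in $[\sigma^2v^2,\sqrt\kappa\,v^2]$, and its fourth moment is at most $3\kappa v^4$. By Hölder's inequality, conditionally on the inputs,
$$\mathrm EU_+=\tfrac12\mathrm E|U|\ge\frac{\sigma^3v}{2\sqrt{3\kappa}}.$$
The Paley–Zygmund inequality then gives $\Pr(U\ge c_1v\mid X_1,\dots,X_n)\ge c_1$ for some $c_1=c_1(\sigma,\kappa)>0$.

Let $\gamma(t)\downarrow0$ through positive values and take $n=\lfloor c_1^2/\gamma(t)\rfloor$. By Markov's inequality, $v\le2c_1$ with probability at least $1/2$. Hence $\Pr(P_nh_t\le0)\ge c_1/2$, while $n\gamma(t)\to c_1^2$. So (10) fails. ∎

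## G Proof of Theorem 4

Rescale so that $\sigma=1$, and note that $B\ge1$.

Oliveira's inequality [Oli16, Theorem 1.1] states the following. On a $q$-dimensional space of functions satisfying $Pf^4\le L(Pf^2)^2$, with probability at least $1-\delta'$, every $f$ satisfies
$$P_nf^2\ge\Big(1-C\sqrt{L(q+\log(2/\delta'))/n}\Big)Pf^2.$$
By a union bound, with probability at least $1-\delta/2$,
$$P_nf^2\ge(1-\varepsilon)Pf^2\quad\text{for all }t\text{ and all }f\in V_t.\tag{13}$$
Condition on inputs satisfying (13).

Let $\Pi_t$ be the orthogonal projection of $\mathbb R^n$ onto the column space of the design matrix of $\phi_t$. By (13), it has rank $d$. Let $\xi\in\mathbb R^n$ be the noise vector, and put $m_t=(I-\Pi_t)(f_{t_*}(X_i))_{i\le n}$. Again by (13),
$$|m_t|^2\ge2n(1-\varepsilon)\gamma(t)\ge n\gamma(t).$$

Set $x_t=x+\lambda n\gamma(t)$, so that $\sum_te^{-x_t}=\delta/8$. The Hanson–Wright inequality [RV13, Theorem 1.1] and the sub-Gaussian tail bound give
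$$\big||\Pi_t\xi|^2-d\big|\le CB^2\big(\sqrt{dx_t}+x_t\big),\qquad|\langle m_t,\xi\rangle|\le CB|m_t|\sqrt{x_t}.$$
Each fails with probability at most $2e^{-x_t}$. So both hold for all $t$ with probability at least $1-\delta/2$.

The residual sum of squares at $t$ equals $|\xi|^2-|\Pi_t\xi|^2+|m_t|^2+2\langle m_t,\xi\rangle$, and $m_{t_*}=0$. At $t=\hat t_n$ we therefore have
$$|m_t|^2\le2|\langle m_t,\xi\rangle|+|\Pi_t\xi|^2-|\Pi_{t_*}\xi|^2.$$
Put $D=\sqrt{dx_t}+x_t$. Both projections have rank $d$, and $x_{t_*}\le x_t$. Solving the resulting quadratic inequality gives $|m_t|^2\le C_1B^2D$.

It follows that $x_t\le x+C_1B^2\lambda D$. For $\lambda\le1/(4C_1B^2)$,
$$D\le\sqrt{dx}+x+\sqrt{C_1B^2\lambda dD}+\tfrac14D\le\sqrt{dx}+x+C_1B^2\lambda d+\tfrac12D.$$
Thus $D\le2(\sqrt{dx}+x+C_1B^2\lambda d)$.

The fitted predictor $\hat f$ satisfies
$$nP_n(\hat f-f_{t_*})^2=|m_t|^2+|\Pi_t\xi|^2\le d+C_2B^2D.$$
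Since $\mathcal E_n=\frac12P(\hat f-f_{t_*})^2$ and $\hat f-f_{t_*}\in V_t$, (13) completes the proof. ∎

## H Details for Examples 1 and 2

**Example 1.** Every $\Sigma(k)$ is the identity. We have $f_0=(X_1+X_2)/2$, and $g_0=0$ because $(X_2-X_1)(X_1+X_2)=0$. For $k\ge1$,
$$f_k=\cos\vartheta_k\,(X_1\cos\vartheta_k+X_2\sin\vartheta_k),\qquad\gamma(k)=\tfrac14\sin(2\cdot4^{-k})>0.$$
The ratios $h_k/\gamma(k)$ are uniformly bounded functions of $(X_1,X_2)\in\{\pm1\}^2$, which gives (1). The classes in Assumption 1 are bounded subsets of finite-dimensional subspaces of $L_2$, so that assumption holds. Finally, $g_k\to(0,X_3(X_2-X_1)/2)$ in $L_2$. Hence $S^+$ has the law of $\chi_1^2/2$, and Corollary 1 gives the stated limit.

We check that an exact minimizer exists almost surely for $n\ge3$. If $X_1+X_2$ vanishes on the whole sample, then $\phi_1$ interpolates. Otherwise, the design matrix of $\phi_\infty=(2^{-1/2}(X_1+X_2),X_3)$ almost surely has full rank. The empirical risk, minimized over $w$, is then smooth in $(\vartheta,\eta)$ near $(\pi/4,0)$. So the infimum over $\mathcal T$ is attained as soon as some index does at least as well as $\phi_\infty$.

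If the fitted coefficient $\hat w_2$ of $X_3$ is zero, index $0$ does so. Otherwise the residual vector $\hat e$ is almost surely nonzero, and the derivative in $\eta$, which equals $-\hat w_2P_n(\hat eX_4)$, is almost surely nonzero. Since $\eta_k$ alternates in sign and $4^{-k}=o(|\eta_k|)$, some $k$ does strictly better than $\phi_\infty$.

**Example 2.** In a closed tubular neighborhood of $\mathcal T_*$, write $t=\exp_s(rv)$ with $s\in\mathcal T_*$, $v$ a unit normal vector and $r\ge0$. Set $\bar t=s$ there and $\bar t=t_*$ elsewhere, and take $b_t=1$.

In the neighborhood, $\ell_t-\ell_s-\gamma(t)$ is $r$ times a smooth function of $(s,v,r)$, and $\sqrt{2\gamma(t)}$ is $r$ times a positive smooth function. So $a_t$, as a function of $(s,v,r)$ with $r>0$, extends smoothly to $r=0$. Outside the neighborhood, $\gamma$ is bounded away from zero.

All the classes involved are therefore contained in finite unions of Lipschitz families over compact finite-dimensional sets, with Lipschitz constant $C(1+|Y|)$. Such classes are Donsker [Vaa98, Example 19.7].

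The second item of Assumption 2 is obtained by taking $s_n=t_n$ on $\mathcal T_*$, and otherwise by changing $r$ with $(s,v)$ fixed until $\gamma=\lambda_n$. For (C), compactness and injectivity show that optimal indices with close losses are close. One then moves $(s,v)$ with $r$ fixed.

Finally, as $(s,v,r)\to(\tau,v_0,0)$ with $r>0$,
$$W(t)\to-\frac{\langle v_0,\zeta\rangle}{\sqrt{v_0^TA(\tau)v_0}}.$$
The maximum over $v_0$ of its squared positive part is $\zeta^TA(\tau)^{-1}\zeta$, which gives the stated limit. ∎
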